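# Minimal Actuator Selection for Directed Networks With Few Short Cycles and Arbitrary Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the fewest columns of a given input matrix that keep a linear system controllable is an NP-hard problem with one covering constraint per eigenvalue. We study it for networks of subsystems of bounded order whose graph, with actuators included and directions ignored, has few short cycles. A two-way link counts as a short cycle. We prove that $o(n)$ of the given actuators, where $n$ is the state dimension, satisfy the constraints of all eigenvalues other than those of the isolated subsystems, whenever the problem is feasible. This holds for all values of the gains, with no bound on degrees, and also under a fixed number of actuator faults. If the subsystems are scalar and identical, the minimum number of actuators is $n-\nu+o(n)$, where $\nu$ is the size of a maximum matching. The error is at most $10n/\sqrt g$ when no cycle is shorter than $g$. In these networks, the matching formula of structural controllability is therefore asymptotically valid for all nonzero gains and for prescribed actuators. The proofs rest on a rank inequality for block matrices whose pattern has large girth.

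## I. Introduction

A large system is usually assembled from small units, and its actuators must be picked from those that can be installed. Interconnection creates new eigenvalues, which depend on all coupling gains, and the selected actuators must control each of them. Graph-based methods avoid this difficulty by assuming generic gains. Real gains are often equal, quantized, or tied by conservation laws. We ask how many actuators the new eigenvalues can cost when nothing is assumed about the gains.

*Related work:* Olshevsky [2] proved that minimal controllability is hard to approximate within a logarithmic factor, and Pequito *et al.* [3] treated faults for simple spectra. Our starting point is the work of Ballotta and Joseph [1], where the input matrix is fixed and eigenvalues may repeat. They derive an integer linear program with one group of constraints per eigenvalue, which becomes a set multicover problem under a full spark assumption. Discussing that assumption on random networks, they remark that nonzero patterns matter more than numerical values, and leave a deeper analysis open.

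Structural controllability [4] depends on the pattern alone. Liu *et al.* [5] showed that $\max\{1,n-\nu\}$ inputs are necessary and sufficient when gains are generic and the input matrix is freely designed. For specific gains, still with a free input matrix, the answer is the largest geometric multiplicity. Yuan *et al.* [6] compared the two counts on sparse networks. Strong structural controllability [7] covers all nonzero gains, but it requires a single selection to work for all of them. Here the selection may depend on the gains.

The rank of sparse random matrices is studied in [8], [9], for entries that are not chosen in response to the pattern. Pudlák [10] showed that real matrices with nonzero diagonal and rank $o(n)$ contain certain cycles of nonzero entries. Scaling arguments bound the rank of design matrices [11], also with block entries [12]. Friedman [13] introduced the maximum excess of a sheaf on a graph and proved that it equals a generically twisted Betti number on covers of sufficiently large girth. We use his invariant and its supermodularity, but need a uniform bound without generic twists.

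*Contribution:* We call the eigenvalues of the isolated subsystems *local modes*, and the other eigenvalues of the network *collective modes*. For subsystems of bounded order and graphs with few short cycles, we prove the following whenever the selection problem is feasible.

1. All collective modes together cost $o(n)$ of the given actuators, also under a fixed number of faults.
2. For identical scalar subsystems, the optimum is $n-\nu$ up to an explicit error.
3. If the number of local modes is bounded, replacing the gains by other nonzero gains that preserve controllability changes the fault-free optimum by $o(n)$.

No genericity or full spark assumption is used, and the selection is made among the given actuators only. The guarantees are additive and concern exact controllability, not control energy. They do not cover networks with many short cycles, such as typical undirected or geometric networks.

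*Paper organization:* Section II states the main results and Section III extends them to faults. Section IV gives algorithmic consequences, Section V presents examples, and Section VI concludes. The main proofs are in the appendices.

## II. Minimal Actuator Selection in Networks

Consider the system $x(t+1)=Ax(t)+Bu(t)$, or its continuous-time version, with $A\in\mathbb R^{n\times n}$ and $B=[b_1\ \cdots\ b_m]\in\mathbb R^{n\times m}$. Let $B_{\mathcal S}$ collect the columns indexed by $\mathcal S\subseteq[m]$. If $(A,B)$ is controllable, the Popov–Belevitch–Hautus (PBH) test gives the minimum number of actuators as

$$S_{\min}=\min\big\{|\mathcal S| : \operatorname{rk}[A-\lambda I\ \ B_{\mathcal S}]=n\ \ \forall\lambda\in\sigma(A)\big\}.\tag{1}$$

The state is partitioned into subsystems of order at most $d$. This partitions $A$ into blocks $A_{wv}$ and $B$ into blocks $B_{wj}$. Let $D$ be the block diagonal part of $A$.

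The *system graph* $\mathcal G$ has a vertex for each subsystem and each actuator. It has an edge $v\to w$ for each nonzero $A_{wv}$ with $v\ne w$, and an edge $j\to w$ for each nonzero $B_{wj}$. Cycles are always taken with directions ignored, so two opposite edges form a cycle of length two. The couplings inside a subsystem are unrestricted.

**Definition 1 (Cycle index).** Let $k_g$ be the least number of vertices whose deletion from $\mathcal G$ leaves no cycle shorter than $g$. The cycle index is

$$\delta=\inf_{g\ge3}\ \big(k_g+n/g\big).$$

If $\mathcal G$ has no cycle shorter than $g$, then $\delta\le n/g$. A sequence of systems has $\delta=o(n)$ exactly when $k_g=o(n)$ for every fixed $g$. This is what we mean by few short cycles.

Let $\Lambda=\sigma(D)$ be the set of local modes. Let $S_{\rm loc}$ be the optimum of (1) with $\sigma(A)$ replaced by $\Lambda$. The rank condition is automatic outside $\sigma(A)$, so $S_{\rm loc}\le S_{\min}$.

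We say that $\mathcal S$ *covers the collective modes* if $yB_{\mathcal S}=0$ implies $yB=0$ for every left eigenvector $y$ of $A$ with eigenvalue outside $\Lambda$. For a controllable pair, this means that $\mathcal S$ passes the PBH test outside $\Lambda$.

All subspaces below are complex. Define

$$\mathcal R(\mathcal S)=\operatorname{span}\{A^tb_j: t\ge0,\ j\in\mathcal S\},\qquad \mathcal W_T=\operatorname{span}\{A^tb_j: 0\le t<T,\ j\in[m]\}.$$

**Algorithm 1: Actuators for the collective modes**

*Input:* $A$, $B$, $D$, and an integer $L\ge1$. *Output:* $\mathcal S\subseteq[m]$.

1. Let $\mathcal E$ be the sum of the generalized eigenspaces of $A$ for the eigenvalues in $\Lambda$.
2. Find a smallest $\mathcal J$ with $\mathcal W_{L+1}=\mathcal W_L+\operatorname{span}\{A^Lb_j:j\in\mathcal J\}$. Set $\mathcal S=\mathcal J$.
3. While some actuator increases $\dim(\mathcal R(\mathcal S)+\mathcal E)$ by more than $L$, add it to $\mathcal S$.
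4. Add a smallest set of actuators whose columns span $\operatorname{Im}B$ modulo $\mathcal R(\mathcal S)+\mathcal E$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $d\ge1$ there is $\eta=\eta(\varepsilon,d)>0$ with the following property. If the subsystems have order at most $d$ and $\delta\le\eta n$, then Algorithm 1 with $L=\lceil6/\varepsilon\rceil$ returns at most $\varepsilon n$ actuators, and they cover the collective modes. In particular, if $(A,B)$ is controllable, then*

$$S_{\rm loc}\le S_{\min}\le S_{\rm loc}+\varepsilon n.$$

*Proof.* See Appendix I. ∎

The subsystems may all be different, and $\eta$ does not depend on the gains, the degrees, or $m$. Problem (1) may have as many as $n$ constraints for collective modes, yet dropping them all changes its value by at most $\varepsilon n$. Our proof gives a tower-type bound on $1/\eta$. In the standard model of network controllability, the bound is much better and $S_{\rm loc}$ can be evaluated.

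Let $\nu$ be the size of a maximum matching, that is, of a largest set of edges between subsystems with distinct tails and distinct heads.

**Theorem 2.** *Let $d=1$ and let all diagonal entries of $A$ be equal. For some $L\in[2n]$, Algorithm 1 returns at most $8\sqrt{n\delta}$ actuators, and they cover the collective modes. If $(A,B)$ is controllable, then*

$$n-\nu\le S_{\min}\le n-\nu+10\sqrt{n\delta}.\tag{2}$$

*In particular, the error is at most $10n/\sqrt g$ if $\mathcal G$ has no cycle shorter than $g$.*

*Proof.* See Appendix II. ∎

In words, whenever the available actuators control such a network, about $n-\nu$ of them already do. Designing the input matrix freely, or making the gains generic, saves at most $10\sqrt{n\delta}$ inputs.

Independence from the gains extends to heterogeneous networks. A *rescaling* of $(A,B)$ multiplies the block of each edge of $\mathcal G$ by its own complex number, possibly zero, and leaves $D$ unchanged.

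**Corollary 3.** *Under the assumptions of Theorem 1, let $(A',B')$ be a rescaling of $(A,B)$ by nonzero real numbers. If both pairs are controllable, then*

$$|S_{\min}(A,B)-S_{\min}(A',B')|\le\varepsilon n+4d|\Lambda|\delta.$$

*Proof.* See Appendix III. ∎

These results rely on one matrix inequality. The *block graph* of a block matrix $M=[M_{iv}]$ is the bipartite graph that joins block row $i$ to block column $v$ when $M_{iv}\neq0$.

**Theorem 4.** *Let $M=[M_{iv}]$ be a complex block matrix whose block graph has no cycle shorter than $g$. For all complex numbers $z_{iv}$,*

$$\operatorname{rk}M\ \ge\ \Big(1-\frac4g\Big)\operatorname{rk}\,[z_{iv}M_{iv}].$$

*Proof.* See Appendix IV, which is independent of the other appendices. ∎

The constant $4$ cannot be lowered. The incidence matrix of a generalized quadrangle of order $(q,q)$ has size $(q+1)(q^2+1)$ and nullity $q(q^2+1)/2$ [14]. Its block graph has girth $8$ and a perfect matching.

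We apply Theorem 4 to the equations of motion over a bounded horizon. It allows us to estimate the dimension of a reachable space after changing the gains. We then let the gains tend to zero, where only the local modes remain.

## III. Robust Minimal Actuator Selection

Suppose that any $f$ selected actuators may fail. The robust problem of [1] is

$$S_{\min}^f=\min\big\{|\mathcal S|:\operatorname{rk}[A-\lambda I\ \ B_{\mathcal S\setminus\mathcal F}]=n\ \ \forall\lambda\in\sigma(A),\ \forall\mathcal F:|\mathcal F|\le f\big\}.\tag{3}$$

Let $S^f_{\rm loc}$ be its optimum with $\sigma(A)$ replaced by $\Lambda$.

**Theorem 5.** *Let (3) be feasible. Under the assumptions of Theorem 1,*

$$S^f_{\rm loc}\le S^f_{\min}\le S^f_{\rm loc}+(f+1)\varepsilon n.$$

*Under those of Theorem 2, the same holds with $8\sqrt{n\delta}$ in place of $\varepsilon n$.*

*Proof.* See Appendix V. ∎

For identical scalar subsystems, the robust problem thus reduces, up to this error, to the constraint of a single eigenvalue.

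## IV. Algorithms for Actuator Selection

*Collective modes:* Algorithm 1 computes no eigenvalues, because $\mathcal E=\ker\chi(A)^n$, where $\chi$ is the characteristic polynomial of $D$. Lines 2 and 4 extract bases. For rational data, the algorithm therefore runs in time polynomial in $L$ and the input size.

*Local modes:* For each $\lambda\in\Lambda$, the function

$$h_\lambda(\mathcal S)=\operatorname{rk}[A-\lambda I\ \ B_{\mathcal S}]-\operatorname{rk}(A-\lambda I)$$

is a matroid rank function. It remains to find a small set that spans these $|\Lambda|$ matroids. Let $H(k)$ denote the $k$th harmonic number.

**Corollary 6.** *Under the assumptions of Theorem 1, let $(A,B)$ be controllable. Polynomially many rank computations yield a feasible selection for (1) of size at most $S_{\min}+\varepsilon n$ if $|\Lambda|\le2$, and at most $H(|\Lambda|)S_{\min}+\varepsilon n$ in general.*

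*Proof.* For one matroid, take a basis. For two matroids of ranks $g_1,g_2$, find a largest common independent set $\mathcal I$ [15] and extend it to a basis of each. The union has at most $g_1+g_2-|\mathcal I|$ elements. No union of two bases is smaller, since their intersection is a common independent set.

In general, $\sum_\lambda h_\lambda$ is integer-valued, nondecreasing, submodular, zero on the empty set, and at most $|\Lambda|$ on singletons. Greedy covering of such a function has ratio $H(|\Lambda|)$ [16]. In each case, add the output of Algorithm 1. ∎

The greedy ratio reported in [1] is $H(p)$, where $p=|\sigma(A)|$. At the price of the additive term, Corollary 6 replaces $p$ by the number of local modes.

## V. Examples

*Random networks:* Consider $n$ identical scalar subsystems. Each ordered pair is linked independently with probability $c/n$, for a fixed $c>0$. There are $m\le n^{1+o(1)}$ actuators. Each acts either on one arbitrary subsystem or on a uniformly random pair, drawn independently of everything else.

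**Corollary 7.** *With probability tending to one, every controllable system with this graph and equal diagonal entries has $S_{\min}=(\varphi(c)+o(1))n$, uniformly in the gains, where*

$$\varphi(c)=\max_{t\in[0,1]}\big\{e^{-ce^{-ct}}+(1+ct)e^{-ct}-1\big\}.$$

*Proof.* For fixed $k$, the expected number of cycles through $k$ subsystems is at most $n^k\big(2c/n+m/\binom n2\big)^k=n^{o(1)}$. Hence $\delta/n\to0$ in probability. The bipartite graph of tails and heads converges locally to a Poisson Galton–Watson tree, so $\nu/n\to1-\varphi(c)$ by [17, Theorem 3]. Apply (2). ∎

The gains may be chosen by an adversary who has seen the graph.

*Short cycles:* Take $n/g$ disjoint directed cycles of length $g$ and $B=I$. Then $\nu=n$ and $S_{\min}=n/g\ge\delta$. The error in (2) therefore cannot be of smaller order than $\delta$.

Cycles through actuators matter as well. Let $A$ be a single cyclic shift, and let the columns of $B$ form the real Fourier basis. Each column generates an invariant subspace of dimension at most two. Thus $S_{\min}\ge n/2$, although $\nu=n$.

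*Many local modes:* Corollary 3 needs its dependence on $|\Lambda|$. Take two complete binary trees with $\ell$ leaves each, directed away from a common root. Identify their leaves by a random bijection, so that $n=3\ell-3$. Give the vertices distinct diagonal entries, and place one actuator at the root and one at each leaf.

A cycle of bounded length that avoids the root and meets $k$ leaves consists of $k$ tree paths. These can be chosen in $O(\ell^k)$ ways and fit together with probability $O(\ell^{-k})$. Hence $\delta=o(n)$ with high probability.

The root entry of the left eigenvector of a vertex is a sum of nonzero terms, one per directed path from the root to that vertex. There is one term for an inner vertex and two for a leaf. By adjusting one incoming gain per leaf, we can make the two terms cancel at no leaf or at every leaf. Both systems are controllable, and their optima are $1$ and $\ell+1$.

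## VI. Conclusion

In directed networks of bounded-order subsystems with few short cycles, the eigenvalues created by interconnection cost only $o(n)$ of the available actuators, whatever the gains. Minimal actuator selection and its version with a fixed number of faults then reduce to the modes of the isolated subsystems. For identical scalar subsystems, a maximum matching determines the fault-free optimum to within $O(\sqrt{n\delta})$. Open questions include the true order of this error, a polynomial dependence of $\eta$ on $\varepsilon$, and an extension to two-way links.

## Appendix I: Proof of Theorem 1

Let $\mathcal P_T$ be the space of complex polynomials in $s$ of degree less than $T$. For a family $\mathcal U$ of subspaces $\mathcal U_j\subseteq\mathcal P_T$, $j\in[m]$, define

$$\mathcal N_{\mathcal U}(A,B)=\Big\{\sum_j u_j(A)b_j : u_j\in\mathcal U_j\Big\}.$$

These are the states reached in $T$ steps when the signal of actuator $j$ is restricted to $\mathcal U_j$. Consider the linear map

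$$M(A,B):\ \mathcal P_{T-1}^n\times\prod_j\mathcal U_j\to\mathcal P_T^n,\qquad (x,u)\mapsto(sI-A)x-Bu.$$

The evaluation $\sum_ts^ty_t\mapsto\sum_tA^ty_t$ maps $\mathcal P_T^n$ onto $\mathbb C^n$. It vanishes on $(sI-A)\mathcal P_{T-1}^n$, which has dimension $n(T-1)$ and is therefore its kernel. It sends $Bu$ to $\sum_ju_j(A)b_j$. Hence

$$\operatorname{rk}M(A,B)=n(T-1)+\dim\mathcal N_{\mathcal U}(A,B).\tag{4}$$

**Lemma 8.** *Let $(A',B')$ be any rescaling of $(A,B)$. Then:*

*(i) $\dim\mathcal N_{\mathcal U}(A,B)\ge\dim\mathcal N_{\mathcal U}(A',B')-4dT\delta$ for all subspaces $\mathcal U_j\subseteq\mathcal P_T$.*

*(ii) $\operatorname{rk}[A-\lambda I\ \ B_{\mathcal S}]\ge\operatorname{rk}[A'-\lambda I\ \ B'_{\mathcal S}]-4d\delta$ for all $\lambda$ and $\mathcal S$.*

*Proof.* The matrix $M=M(A,B)$ has one block row per subsystem and one block column per vertex of $\mathcal G$. Each has size at most $dT$, and there are $nT$ scalar rows. The matrix $M'=M(A',B')$ arises from $M$ by multiplying blocks by scalars.

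Fix $g$. Delete the block rows and columns of $k_g$ vertices that meet all cycles of $\mathcal G$ shorter than $g$, and call the results $M_0$ and $M_0'$. The deletion lowers each rank by at most $2dTk_g$.

The diagonal blocks form a matching in the block graph of $M_0$. Contracting them turns any cycle of that graph into a nonempty closed walk with distinct edges in the remainder of $\mathcal G$. Such a walk contains a cycle. So the block graph of $M_0$ has no cycle shorter than $g$, and Theorem 4 gives

$$\operatorname{rk}M\ge\operatorname{rk}M_0\ge\operatorname{rk}M_0'-\frac{4nT}g\ge\operatorname{rk}M'-4dT\Big(k_g+\frac ng\Big).$$

Optimizing over $g$ and using (4) proves (i). The same argument applied to the PBH matrix, which has $n$ rows and block sizes at most $d$, proves (ii). ∎

The next lemma shows that, for suitable gains, forcing the input signals to vanish at a few points outside $\Lambda$ costs little reachability.

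**Lemma 9.** *For integers $T,L\ge1$, set*

$$K=LT,\qquad \Delta=dLT^2,\qquad T^+=T+L+dK^2\Delta^K.$$

*Let $q_1,\dots,q_m$ be polynomials of degree at most $L$ with no root in $\Lambda$. There are a rescaling $(A',B')$ and subspaces $\mathcal U_j\subseteq\mathcal P_{T^+}$, each consisting of multiples of $q_j$, such that*

$$\dim\mathcal N_{\mathcal U}(A',B')\ge\dim\mathcal W_T-2n/L.$$

*Proof.* We rescale three times. Write $w=\dim\mathcal W_T$.

*Reducing the number of edges.* Multiply the block of each edge by its own indeterminate. The entries of the $T$-step reachability matrix become polynomials of total degree at most $T$. Some $w\times w$ minor is a nonzero polynomial, since it is nonzero when all indeterminates equal one.

Choose a monomial of this minor. It involves at most $nT$ indeterminates, and the minor remains a nonzero polynomial when all others are set to zero. Suitable values of the remaining ones give a rescaling with at most $nT$ edges whose $T$-step reachability matrix has rank at least $w$.

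*Reducing the degrees.* At most $nT/\Delta$ vertices now have more than $\Delta$ outgoing edges. Multiply all edges leaving these vertices by zero. Apply (4) with every $\mathcal U_j=\mathcal P_T$. Each such vertex affects one block column, of size at most $dT$, so the rank drops by at most $ndT^2/\Delta=n/L$.

We obtain a rescaling $(D+C,\tilde B)$ with out-degrees at most $\Delta$ and $T$-step rank at least $w-n/L$.

*Letting the gains vanish.* Put $A(z)=D+zC$ and fix $j$. Let $\mathcal V_h$ be the coordinate subspace of the subsystems reached from $j$ by directed paths of at most $h$ edges in the new graph. Then

$$\tilde b_j\in\mathcal V_1,\qquad D\mathcal V_h\subseteq\mathcal V_h,\qquad C\mathcal V_h\subseteq\mathcal V_{h+1}.$$

Let $\pi_j$ be the characteristic polynomial of $D$ restricted to $\mathcal V_K$. Its roots lie in $\Lambda$ and its degree is at most $dK\Delta^K$.

The polynomial vectors $y=\sum_iz^iy_i$ with $y_i\in\mathcal V_{i+1}$ form a space that contains $\tilde b_j$ and is invariant under $A(z)$. Suppose such a vector is divisible by $z^i$ with $i<K$. Then $\pi_j(A(z))y$ is divisible by $z^i$, and its coefficient of $z^i$ is $\pi_j(D)y_i=0$ by the Cayley–Hamilton theorem. Repeating this $K$ times gives

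$$\pi_j(A(z))^K\,\tilde b_j\equiv0\pmod{z^K}.$$

Since $q_j$ and $\pi_j$ are coprime, there is a polynomial $r_j$ of degree at most $dK^2\Delta^K$ with $r_jq_j\equiv1\pmod{\pi_j^K}$. Set $\mathcal U_j=r_jq_j\mathcal P_T\subseteq\mathcal P_{T^+}$. The matrices

$$X(z)=\big[A(z)^t\tilde b_j\big]_{t<T,\,j\in[m]},\qquad \tilde X(z)=\big[A(z)^t\,(r_jq_j)(A(z))\,\tilde b_j\big]_{t<T,\,j\in[m]}$$

are then congruent modulo $z^K$.

Let $\rho$ be the rank of $X$ over $\mathbb C(z)$. Evaluation at $z=1$ shows $\rho\ge w-n/L$. Take the Smith form

$$UXV=\operatorname{diag}(z^{a_1},\dots,z^{a_\rho},0)$$

over the formal power series ring $\mathbb C[[z]]$. The sum $\sum_ia_i$ is the least order of vanishing of a $\rho\times\rho$ minor of $X$. These minors have degree at most $nT$, so at most $nT/K=n/L$ exponents satisfy $a_i\ge K$.

On the indices with $a_i<K$, the principal submatrix of $U\tilde XV$ equals $\operatorname{diag}(z^{a_i})(I+O(z))$, which is nonsingular. Hence $\tilde X$ has rank at least $w-2n/L$ over $\mathbb C(z)$, and therefore at some $z_0\in\mathbb C$. Take $(A',B')=(A(z_0),\tilde B)$. ∎

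We now analyze Algorithm 1. The next two paragraphs hold for every $L$.

*Covering property.* The output satisfies $\operatorname{Im}B\subseteq\mathcal R(\mathcal S)+\mathcal E$. A left eigenvector $y$ with eigenvalue $\lambda\notin\Lambda$ annihilates $\mathcal E$, because $A-\lambda I$ is invertible on $\mathcal E$. If $yB_{\mathcal S}=0$, it also annihilates $\mathcal R(\mathcal S)$, and so $yB=0$.

*Lines 2 and 3.* The increments $\dim\mathcal W_{t+1}-\dim\mathcal W_t$ are nonincreasing, since $A$ maps $\mathcal W_t/\mathcal W_{t-1}$ onto $\mathcal W_{t+1}/\mathcal W_t$. Thus $|\mathcal J|\le n/(L+1)$. Line 3 also adds at most $n/(L+1)$ actuators. Let $\mathcal R_0$ be the invariant subspace $\mathcal R(\mathcal S)+\mathcal E$ after Line 3. The map induced by $A$ on $\mathbb C^n/\mathcal R_0$ has no eigenvalue in $\Lambda$. Let $q_j$ be the minimal polynomial of the class of $b_j$. Its degree is the gain in dimension from adding actuator $j$, so

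$$q_j(A)b_j\in\mathcal R_0,\qquad\deg q_j\le L,\qquad q_j(\lambda)\ne0\ \ \forall\lambda\in\Lambda.\tag{5}$$

*Line 4.* Let $L=\lceil6/\varepsilon\rceil$, $T_0=1$, and $T_{i+1}=T_i^+$. Set $\eta=1/(4dLT_L)$, which depends only on $\varepsilon$ and $d$. The dimensions of the spaces $\mathcal W_{T_i}$ are nondecreasing and at most $n$. So some $i<L$ satisfies

$$\dim\mathcal W_{T_{i+1}}-\dim\mathcal W_{T_i}\le n/L.$$

Apply Lemma 9 with $T=T_i$ and the polynomials in (5), and let $\mathcal N=\mathcal N_{\mathcal U}(A,B)$. By (5), $\mathcal N\subseteq\mathcal R_0\cap\mathcal W_{T_{i+1}}$. By Lemma 8(i),

$$\dim\mathcal N\ge\dim\mathcal W_{T_i}-\frac{2n}L-4dT_L\delta\ge\dim\mathcal W_{T_{i+1}}-\frac{4n}L.$$

The image of $\mathcal W_{T_{i+1}}$ in $\mathbb C^n/\mathcal R_0$ therefore has dimension at most $4n/L$. It contains the image of $\operatorname{Im}B$, so Line 4 adds at most $4n/L$ actuators.

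In total, $|\mathcal S|\le6n/L\le\varepsilon n$. If $(A,B)$ is controllable, the union of $\mathcal S$ with an optimal selection for the local modes is feasible for (1). ∎

## Appendix II: Proof of Theorem 2

Subtracting a multiple of $I$ from $A$ changes neither the problem nor Algorithm 1. We may thus assume $D=0$ and $\Lambda=\{0\}$. Take $\mathcal R_0$ and $q_j$ from (5), normalized so that $q_j(0)=1$. Note that $q_j=1$ for $j\in\mathcal J$.

Put $t_j=2L$ for $j\in\mathcal J$ and $t_j=L$ otherwise. The choice of $\mathcal J$ and the identity $\mathcal W_{t+1}=\mathcal W_1+A\mathcal W_t$ give, by induction,

$$\mathcal W_{2L}=\operatorname{span}\{A^tb_j:t<t_j,\ j\in[m]\}.\tag{6}$$

Let $\mathcal U_j=q_j\mathcal P_{t_j}\subseteq\mathcal P_{2L}$. The pair $(zA,B)$ is a rescaling of $(A,B)$. For $z\neq0$, the space $\mathcal N_{\mathcal U}(zA,B)$ is spanned by the vectors $A^tq_j(zA)b_j$ with $t<t_j$. As $z\to0$, these tend to the vectors in (6). Rank is lower semicontinuous, so $\dim\mathcal N_{\mathcal U}(zA,B)\ge\dim\mathcal W_{2L}$ for small $z\ne0$. Lemma 8(i) yields

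$$\dim\mathcal N_{\mathcal U}(A,B)\ge\dim\mathcal W_{2L}-8L\delta.$$

Since $\mathcal N_{\mathcal U}(A,B)\subseteq\mathcal R_0\cap\mathcal W_{2L}$, Line 4 adds at most $8L\delta$ actuators. Hence

$$|\mathcal S|\le\frac{2n}{L+1}+8L\delta.$$

We choose $L$ according to three cases.

- If $\mathcal G$ is a forest, then $\delta=0$, and $L=2n$ gives $\mathcal S=\emptyset$.
- If $\mathcal G$ has a cycle and $\delta\le n/4$, take $L=\lfloor\sqrt{n/(4\delta)}\rfloor$, which gives $|\mathcal S|\le8\sqrt{n\delta}$. Every cycle has length at most $2n$, so $\delta\ge1/2$ and $L\in[2n]$.
- If $\delta>n/4$, take $L=1$. Line 4 never adds more than $n$ actuators, so $|\mathcal S|\le2n\le8\sqrt{n\delta}$.

Now let $(A,B)$ be controllable. Then $S_{\rm loc}=n-\operatorname{rk}A$. A nonzero minor of $A$ yields a matching of the same size, so $\operatorname{rk}A\le\nu$. This proves the lower bound in (2).

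The rescaling that keeps only a maximum matching has rank $\nu$. Lemma 8(ii) with $\lambda=0$ and $\mathcal S=\emptyset$ therefore gives

$$\nu-\operatorname{rk}A\le\min\{4\delta,n\}\le2\sqrt{n\delta}.$$

Thus $S_{\min}\le S_{\rm loc}+8\sqrt{n\delta}\le n-\nu+10\sqrt{n\delta}$. ∎

## Appendix III: Proof of Corollary 3

Let $\mathcal S'$ be optimal for $(A',B')$. By Lemma 8(ii), $\operatorname{rk}[A-\lambda I\ \ B_{\mathcal S'}]\ge n-4d\delta$ for each $\lambda\in\Lambda$. Since $(A,B)$ is controllable, at most $4d\delta$ further columns restore full rank at $\lambda$. Add these columns for every $\lambda\in\Lambda$, together with the set from Theorem 1. The result is feasible for $(A,B)$, which proves one inequality. The other follows by symmetry, because the two pairs have the same graph and each is a rescaling of the other. ∎

## Appendix IV: Proof of Theorem 4

Let $\mathcal X_v$ be the domain of block column $v$. Put $N=\sum_v\dim\mathcal X_v$, $r=\lceil g/4\rceil$, and $M'=[z_{iv}M_{iv}]$. For a Hermitian matrix $Q$, write $Q[x]=x^*Qx$.

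*Step 1: Reduction to zero excess.* Following [13], define the excess of a family $\mathcal Y$ of subspaces $\mathcal Y_v\subseteq\mathcal X_v$ by

$$\operatorname{ex}(\mathcal Y)=\sum_v\dim\mathcal Y_v-\sum_i\dim\Big(\sum_vM_{iv}\mathcal Y_v\Big),$$

and let $\xi\ge0$ be its maximum. The matrix $M'$ maps $\bigoplus_v\mathcal Y_v$ into $\bigoplus_i\sum_vM_{iv}\mathcal Y_v$. Hence $\operatorname{rk}M'\le N-\xi$.

The dimension formula for sums and intersections gives

$$\operatorname{ex}(\mathcal Y+\mathcal Y')+\operatorname{ex}(\mathcal Y\cap\mathcal Y')\ge\operatorname{ex}(\mathcal Y)+\operatorname{ex}(\mathcal Y').$$

The maximizers are therefore closed under intersection, and there is a smallest one, $\mathcal Y^0$. If $\xi>0$, pick $v$ with $\mathcal Y_v^0\ne0$ and replace $\mathcal X_v$ by a hyperplane that does not contain $\mathcal Y_v^0$. No maximizer survives, so the maximum excess drops by at least one.

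After at most $\xi$ such steps, we have a restriction of $M$ with maximum excess zero and at least $\operatorname{rk}M'$ scalar columns. Its block graph is a subgraph of the original one. Since $1/r\le4/g$, it suffices to prove

$$\xi=0\quad\Longrightarrow\quad\dim\ker M\le N/r.\tag{7}$$

We use induction on $N$, the case $N=0$ being trivial. Restrict the target of block row $i$ to $\mathcal Z_i=\sum_v\operatorname{Im}M_{iv}$, and discard rows and columns of dimension zero. Since $\xi=0$,

$$\sum_i\dim\mathcal Z_i\ge N.\tag{8}$$

*Step 2: Construction of weights.* We find positive semidefinite matrices $Q_{iv}$ on $\mathcal X_v$, one per edge of the block graph and not all zero, with the following property. With $Q_v=\sum_iQ_{iv}$,

$$Q_{iv}[x_v]\le\sum_{w\sim i,\ w\ne v}(Q_w-Q_{iw})[x_w]\qquad\text{for all edges }iv\text{ and all }x\in\ker M.\tag{9}$$

Suppose first that $\sum_{w\ne v}\operatorname{Im}M_{iw}\ne\mathcal Z_i$ for some edge $iv$. Take a nonzero $y\in\mathcal Z_i$ orthogonal to this sum. Then $y^*M_{iv}\ne0$, while $y^*M_{iv}x_v=0$ for all $x\in\ker M$. Set $Q_{iv}=M_{iv}^*yy^*M_{iv}$ and set all other weights to zero. Every left-hand side of (9) vanishes, so (9) holds.

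Otherwise, we use a fixed point of the recursion familiar from Gaussian belief propagation. Fix $\tau>0$. For a positive semidefinite family $Q$ of total trace one, define

$$R_{iv}=Q_v-Q_{iv}+\tau I,\qquad G_{iv}=\sum_{w\sim i,\ w\ne v}M_{iw}R_{iw}^{-1}M_{iw}^*,\qquad\Phi_{iv}=M_{iv}^*G_{iv}^{-1}M_{iv}.$$

In the present case $G_{iv}$ is positive definite on $\mathcal Z_i$, and $\Phi_{iv}\ne0$. Dividing $\Phi$ by its total trace defines a continuous self-map of a nonempty compact convex set. Brouwer's theorem gives a family $Q$ with $\Phi=\gamma Q$ for some $\gamma>0$.

We claim that $\gamma>1$. The matrix $G_i=G_{iv}+M_{iv}R_{iv}^{-1}M_{iv}^*$ does not depend on $v$. Moreover,

$$\operatorname{tr}\big(G_i^{-1}M_{iv}R_{iv}^{-1}M_{iv}^*\big)=\operatorname{tr}\big((R_{iv}+\Phi_{iv})^{-1}\Phi_{iv}\big),\tag{10}$$

because both sides equal the sum of $\sigma^2/(1+\sigma^2)$ over the singular values $\sigma$ of $G_{iv}^{-1/2}M_{iv}R_{iv}^{-1/2}$.

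The right-hand side of (10) equals $\dim\mathcal X_v-\operatorname{tr}((R_{iv}+\Phi_{iv})^{-1}R_{iv})$, which is nondecreasing in $\Phi_{iv}$. If $\gamma\le1$, then $\Phi_{iv}\preceq Q_{iv}$, so it is at most $\operatorname{tr}((Q_v+\tau I)^{-1}Q_{iv})$. Summing (10) over all edges would give

$$\sum_i\dim\mathcal Z_i\le\sum_v\operatorname{tr}\big((Q_v+\tau I)^{-1}Q_v\big)<N,$$

contradicting (8). Hence $\gamma>1$ and $Q_{iv}\preceq\Phi_{iv}$.

For $x\in\ker M$, block row $i$ gives

$$G_{iv}^{-1/2}M_{iv}x_v=-\sum_{w\sim i,\ w\ne v}\big(G_{iv}^{-1/2}M_{iw}R_{iw}^{-1/2}\big)R_{iw}^{1/2}x_w.$$

By the definition of $G_{iv}$, the blocks in parentheses form a matrix with orthonormal rows. Taking squared norms,

$$Q_{iv}[x_v]\le\Phi_{iv}[x_v]\le\sum_{w\sim i,\ w\ne v}R_{iw}[x_w].$$

Let $\tau\to0$ along a sequence on which $Q$ converges. The limit has total trace one and satisfies (9).

*Step 3: Propagation along the graph.* Fix $x\in\ker M$ and $v$. Start from $Q_v=\sum_iQ_{iv}$ and apply (9) repeatedly, using $Q_w-Q_{iw}=\sum_{i'\ne i}Q_{i'w}$. For each $t\ge1$ this gives

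$$Q_v[x_v]\le\sum(Q_{v_t}-Q_{i_tv_t})[x_{v_t}]\le\sum Q_{v_t}[x_{v_t}],$$

where the sums run over the non-backtracking walks $v,i_1,v_1,\dots,i_t,v_t$ in the block graph.

The walks with $0\le t\le r-1$ have distinct endpoints. Otherwise two of them would contain a cycle of length at most $4(r-1)<g$. Summing over these $r$ values of $t$,

$$r\,Q_v[x_v]\le\sum_wQ_w[x_w].\tag{11}$$

*Step 4: Counting dimensions.* Let $\mathcal K$ be the image of $\ker M$ under $x\mapsto(Q_v^{1/2}x_v)_v$. Let the columns of $U$ be an orthonormal basis of $\mathcal K$, and let $U_v$ be the block rows of $U$. Inequality (11) says that $\|U_v\|_2^2\le1/r$. Also $\operatorname{rk}U_v\le\operatorname{rk}Q_v$. With $N_1=\sum_v\operatorname{rk}Q_v\ge1$, we obtain

$$\dim\mathcal K=\sum_v\|U_v\|_F^2\le N_1/r.$$

The kernel of the map $\ker M\to\mathcal K$ is the kernel of $M$ restricted to $\bigoplus_v\ker Q_v$. This restriction has $N-N_1<N$ scalar columns, maximum excess zero, and no cycle shorter than $g$ in its block graph. By induction, its kernel has dimension at most $(N-N_1)/r$. Adding the two bounds proves (7). ∎

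## Appendix V: Proof of Theorem 5

The lower bound is immediate. For $i=1,\dots,f+1$, let $\mathcal S_i$ be the set given by Theorem 1, or by Theorem 2, after the actuators in $\mathcal S_1\cup\dots\cup\mathcal S_{i-1}$ have been removed. This is allowed because removing actuators does not increase $\delta$, and the covering statements of both theorems do not require controllability. The sets $\mathcal S_i$ are disjoint. Their union $\mathcal S^+$ has size at most $(f+1)\varepsilon n$, or $8(f+1)\sqrt{n\delta}$, respectively.

Let $|\mathcal F|\le f$. Suppose that a left eigenvector $y$ with eigenvalue outside $\Lambda$ satisfies $yB_{\mathcal S^+\setminus\mathcal F}=0$. Some $\mathcal S_i$ is disjoint from $\mathcal F$, so $yB_{\mathcal S_i}=0$. By the covering property, $y$ annihilates every column outside $\mathcal S_1\cup\dots\cup\mathcal S_{i-1}$. By assumption, it also annihilates the columns of that union that are not in $\mathcal F$. Thus $yB_{[m]\setminus\mathcal F}=0$, which contradicts the feasibility of (3).

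Hence $\mathcal S^+$ satisfies the constraints of (3) for all collective modes. Its union with an optimal robust selection for the local modes is feasible. ∎

## References

[1] L. Ballotta and G. Joseph, "Minimal actuator selection for linear time-invariant systems," arXiv:2601.08338, 2026.

[2] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 3, 2014.

[3] S. Pequito, G. Ramos, S. Kar, A. P. Aguiar, and J. Ramos, "The robust minimal controllability problem," *Automatica*, vol. 82, 2017.

[4] C.-T. Lin, "Structural controllability," *IEEE Trans. Automat. Control*, vol. 19, no. 3, 1974.

[5] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, 2011.

[6] Z. Yuan, C. Zhao, Z. Di, W.-X. Wang, and Y.-C. Lai, "Exact controllability of complex networks," *Nat. Commun.*, vol. 4, 2013.

[7] H. Mayeda and T. Yamada, "Strong structural controllability," *SIAM J. Control Optim.*, vol. 17, no. 1, 1979.

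[8] C. Bordenave, M. Lelarge, and J. Salez, "The rank of diluted random graphs," *Ann. Probab.*, vol. 39, no. 3, 2011.

[9] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich, and M. Rolvien, "The rank of sparse random matrices," arXiv:1906.05757, 2019.

[10] P. Pudlák, "Cycles of nonzero elements in low rank matrices," *Combinatorica*, vol. 22, no. 2, 2002.

[11] Z. Dvir, S. Saraf, and A. Wigderson, "Improved rank bounds for design matrices and a new proof of Kelly's theorem," *Forum Math. Sigma*, vol. 2, 2014.

[12] Z. Dvir, A. Garg, R. Oliveira, and J. Solymosi, "Rank bounds for design matrices with block entries and geometric applications," *Discrete Anal.*, 2018.

[13] J. Friedman, "Sheaves on graphs, their homological invariants, and a proof of the Hanna Neumann conjecture," *Mem. Amer. Math. Soc.*, vol. 233, 2015; arXiv:1105.0129.

[14] S. E. Payne and J. A. Thas, *Finite Generalized Quadrangles*, 2nd ed. European Mathematical Society, 2009.

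[15] J. Edmonds, "Matroid intersection," *Ann. Discrete Math.*, vol. 4, 1979.

[16] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, no. 4, 1982.

[17] C. Bordenave, M. Lelarge, and J. Salez, "Matchings on infinite graphs," *Probab. Theory Related Fields*, vol. 157, 2013; arXiv:1102.0712.
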